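# Causal Identifiability for Multivariate Functional Data with Unmeasured Confounders and Arbitrary Cycles

Claude

*Autonomous unpublished manuscript*

## Abstract

The identifiability theorem of Roy, Wong and Ni (2023) for noisily sampled random functions requires causal sufficiency, disjoint cycles and stability. We show that all three requirements can be removed, for almost all coefficients, once each function enters the causal system through at least two basis functions. The observed distribution then determines both the graph and the causal operators, under any finite and unknown number of independent non-Gaussian confounders. The corresponding statement for scalar variables is false. If the causal subspaces have dimension at least $\kappa$, the exceptional coefficients have codimension at least $\kappa-1$, and this bound is sharp. When some subspaces are one-dimensional, we give a necessary and sufficient graphical condition for generic identifiability. No Gaussian mixture or moment assumption is needed, and the orthonormal bases and their sizes may be unknown.

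## 1 Introduction

**Motivation.** Systems observed through curves often contain both feedback and hidden common causes. EEG channels, for instance, are linked by overlapping loops and driven by sources that no electrode records. Roy, Wong and Ni (2023) introduced the FENCE model, in which random functions interact linearly through low-dimensional subspaces and are measured with noise at finitely many locations. Their identifiability theorem excludes hidden common causes and overlapping loops, and they name the relaxation of causal sufficiency as the first direction for further work. We determine when their model is generically identifiable without these restrictions.

**Challenges.** There are three obstacles. (i) Non-Gaussianity reveals the directions along which independent sources act, but not which sources are confounders. (ii) The equations on a cycle can be solved for different variables, which changes the graph and preserves the distribution. For functional nodes this can be done with only some of the coordinates, and it can be combined with (i). (iii) A competing model may use other bases, other dimensions and another number of confounders.

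**Related work.** Acyclic non-Gaussian functional models were studied by Zhou et al. (2023) and Yang et al. (2024); see Ni (2026) for a survey. For scalar variables, Lacerda et al. (2008) described the reversal of cycles and showed that stability resolves it when cycles are disjoint. Drton et al. (2025) characterized the equivalent graphs, and Jin et al. (2025) added Gaussian confounders to the stable model with disjoint cycles.

A non-Gaussian confounder can be exchanged with an exogenous variable, so scalar effects can be unidentifiable even on a known acyclic graph (Hoyer et al., 2008; Salehkaleybar et al., 2020; Tramontano et al., 2024). With both cycles and latent variables, Dai et al. (2026) characterized the equivalence classes. Boushehrian et al. (2026) gave sufficient conditions, in terms of augmented parent sets, for identifying effects on a known graph. We know of no earlier result that identifies an arbitrary graph and its effects from one observational distribution under arbitrary patterns of independent linear non-Gaussian confounders.

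The idea that generic orientation in several dimensions carries causal information appears in Janzing et al. (2010), Janzing and Schölkopf (2018) and, in terms of group actions, Besserve et al. (2018). Our use of it gives exact identification from dimension two onward.

**Contributions.**

1. We remove causal sufficiency, disjoint cycles and stability simultaneously, outside an exceptional set whose codimension we bound sharply (Theorem 2.1).
2. For arbitrary node dimensions, we characterize the structures whose graph, or whose effects, are generically identifiable (Theorem 2.2).
3. At every parameter value, we describe all effects compatible with the observed distribution (Proposition 2.1). The stable case with disjoint cycles follows as a corollary.

## 2 Model Definition and Causal Identifiability

### 2.1 Notations

Let $\mathcal G$ be a directed graph on $[p]=\{1,\dots,p\}$ without self-loops. Directed cycles may have length two and may have chords. The *family* of $j$ is $\mathrm{fa}(j)=\mathrm{pa}(j)\cup\{j\}$.

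Node $j$ has $K_j\ge1$ *coordinates*, and $K=\sum_jK_j$. We write $\nu(r)$ for the node of coordinate $r$ and $\delta_r$ for the $r$th unit vector. A node with $K_j=1$ is *scalar*, and we identify it with its coordinate. Constants count as Gaussian.

### 2.2 Model framework

As in FENCE, each random function $Y_j$ interacts with the others through a $K_j$-dimensional subspace. Let $\alpha_j$ be the coefficient vector of its projection on that subspace, in a basis $\phi_{j1},\dots,\phi_{jK_j}$. The function is measured at $m_j$ locations, which gives $X_j\in\mathbb R^{m_j}$. Stacking over nodes, the model is

$$
\alpha=B\alpha+\Lambda h+\epsilon,\qquad X=\Phi\alpha+C\gamma+e. \tag{2.1}
$$

Here $\Phi=\mathrm{diag}(\Phi_1,\dots,\Phi_p)$ contains the sampled basis functions, and $D$ denotes its column space. The term $C\gamma$, with $\gamma$ of any finite length, is the non-causal part of the curves, and $e$ is measurement error. We have $B_{jj}=0$, and $\ell\to j$ is an edge exactly when $B_{j\ell}\ne0$.

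The vector $h=(h_1,\dots,h_q)^\top$ consists of unmeasured confounders. Confounder $c$ *acts on* node $j$ if the block $\Lambda_{jc}\in\mathbb R^{K_j}$ is nonzero. The model of Roy et al. has $q=0$.

A *structure* specifies the dimensions $K_j$, the graph, the number $q$ and the nodes on which each confounder acts. Its parameter set $\Theta$ consists of the pairs $(B,\Lambda)$ with exactly those nonzero blocks and with $I-B$ invertible. It is open and dense in a linear space, and "almost every" refers to Lebesgue measure on that space.

### 2.3 Causal identifiability

**Definition 2.1** (*Causal identifiability*). Two models satisfying Assumptions 1–4 below are *equivalent* if they give $X$ the same distribution. The *graph* of a model is identifiable if every equivalent model has the same graph. Its *effects* are identifiable if every equivalent model has the same sampled causal operator $\Phi B\Phi^\top$.

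Identifiable effects imply an identifiable graph. The competing model may have any graph and any number of confounders. It need not be generic, faithful, sparse or stable.

**Assumption 1** (Solvability). *The matrix $I-B$ is invertible.*

This says only that the structural equations have a unique solution.

**Assumption 2** (Non-Gaussianity). *The entries of $\epsilon$, $h$ and $\gamma$ and the vector $e$ are mutually independent. The entries of $\epsilon$ and $h$ are non-Gaussian, and $e$ is Gaussian with arbitrary covariance.*

Roy et al. also take the entries of $\epsilon$ and $\gamma$ to be independent, but require finite Gaussian mixtures. Gaussian confounders are absorbed into $e$.

**Assumption 3** (Sampled bases). *Each $\mathbb R^{m_j}$ has a known inner product in which the columns of $\Phi_j$ are orthonormal.*

If $\Phi$ is a fixed matrix of full column rank, as in the proof of Roy et al., such inner products always exist. Their Bayesian model instead uses unknown orthonormal bases in a known spline space. If a spline is determined by its sampled values, the $L^2$ inner product transfers to those values and the assumption holds again. After a known change of coordinates, we take all the inner products to be standard.

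**Assumption 4** (Non-causal part). *One of the following holds, the same one for all models compared.*

*(a) The space $D$ is known and contains no nonzero column of $C$.*

*(b) Every column of $C$ is supported on one node and is orthogonal to $D$. Neither $D$ nor the $K_j$ need be known.*

Given $D$, version (a) is a bookkeeping convention: a non-Gaussian source with column $\Phi x\in D$ is counted as a confounder with loading $(I-B)x$. In (a), $C$ need not be block diagonal, so confounders may also act outside the causal subspaces. Version (b) holds in the spline setting above, where the non-causal part of each curve is orthogonal to its causal subspace.

Let $\mathbb G$ be the group of invertible matrices $g=\mathrm{diag}(g_1,\dots,g_p)$ with $g_j$ of size $K_j\times K_j$, and put

$$
(B,\Lambda)^g=(g^{-1}Bg,\ g^{-1}\Lambda).
$$

This transformation preserves the structure. Our main theorem is the following.

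**Theorem 2.1.** *Let Assumptions 1–4 hold and let $\kappa\ge2$. Fix a structure in which every node acted on by a confounder, and at least one node of every directed cycle, has $K_j\ge\kappa$.*

1. *The graph and the effects are identifiable for all $(B,\Lambda)\in\Theta$ outside a semialgebraic set of codimension at least $\kappa-1$. This set does not depend on $\Phi$, on $C$, or on the distributions of $\epsilon,h,\gamma,e$.*
2. *The same holds with $\Theta$ replaced by any nonempty semialgebraic subset invariant under $\mathbb G$.*
3. *For every $\kappa$, there is such a structure for which the codimension equals $\kappa-1$.*

In particular, if all $K_j\ge2$, then **every directed graph with every pattern of confounding is identifiable for almost all coefficients**. Part 2 covers families that are themselves null in $\Theta$, such as operators with prescribed low ranks.

Scalar nodes can destroy identifiability. Call an ordered pair $(j,i)$ of distinct nodes *exposed* if $j$ is scalar and at least one of the following holds:

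- **(E1)** $j\to i$ is an edge of a directed cycle all of whose nodes are scalar.
- **(E2)** Some confounder acts on $j$ and on $i$, but on no non-scalar parent of $j$.

**Theorem 2.2.** *Let Assumptions 1–4 hold and fix any structure.*

1. *If there is no exposed pair, the effects are identifiable almost everywhere on $\Theta$. Otherwise they are unidentifiable almost everywhere.*
2. *If $\mathrm{fa}(j)\subseteq\mathrm{fa}(i)$ for every exposed pair $(j,i)$, the graph is identifiable almost everywhere on $\Theta$. Otherwise it is unidentifiable almost everywhere.*

Both theorems rest on an exact description of the competing effects. Put $W=I-B$ and $E=[\,I,\ \Lambda\,]$. The columns of $E$ are indexed by the *sources*, namely the $K$ coordinates and the $q$ confounders.

An *assignment* is a map $\sigma:S\to[p]$, defined on a set $S$ of $K$ sources, with $|\sigma^{-1}(j)|=K_j$ for all $j$. If the column submatrix $E_S$ is invertible, put

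$$
V=E_S^{-1}W.
$$

Let $V_{j\ell}$ be the block of $V$ with rows $\sigma^{-1}(j)$ and the columns of node $\ell$. We call $\sigma$ *admissible* if $E_S$ is invertible and every $V_{jj}$ has nonzero, pairwise orthogonal rows. In that case, group the rows of $V$ by $\sigma$ and define

$$
I-B^\sigma=\mathrm{diag}(V_{11},\dots,V_{pp})^{-1}V.
$$

The assignment $\nu$, which sends each coordinate to its own node, is always admissible, and $B^\nu=B$.

**Proposition 2.1.** *Under Assumptions 1–4, the sampled causal operators of the models equivalent to (2.1) are exactly the matrices $\Phi B^\sigma\Phi^\top$ with $\sigma$ admissible.*

Selecting sources and reassigning equations are the operations of Hoyer et al. (2008) and Lacerda et al. (2008). The additional constraint here is orthogonality, which is vacuous at a scalar node. The proofs show that at a non-scalar node a wrong choice satisfies it only by coincidence. They are given in Sections A–C of the Supplementary Materials.

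**Corollary 2.1.** *If the effects are identifiable, then so is the set of lines spanned by the sampled loadings $\Phi\Lambda_{\cdot c}$ of the confounders that act on at least two nodes.*

**Corollary 2.2.** *Suppose that $q=0$, that no two directed cycles share a node, and that $B$ has spectral radius less than one. Then every equivalent model with the last two properties has the same effects.*

Corollary 2.2 has no exceptional set, and we include it to show that the result of Roy et al. is retained. Their proof also uses node-disjoint cycles and strict stability. Example 4.3 shows that their stated assumptions must be tightened, as strict stability and Assumption 4 do here.

## 3 Bayesian Consistency

A prior with continuous slabs gives no mass to the exceptional sets, so the argument of Doob (1949) applies.

**Corollary 3.1.** *Consider a prior on a standard Borel space that measurably indexes models satisfying Assumptions 1–4. Suppose that the structure almost surely satisfies the family condition of Theorem 2.2(2), for example because all $K_j\ge2$. Suppose also that, given the structure, $(B,\Lambda)$ has a Lebesgue density on $\Theta$. Then, for prior-almost every true model, the posterior probability of the true graph tends to one almost surely under independent sampling.*

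This covers spike-and-slab priors on the blocks of $B$ and $\Lambda$ whose spikes are point masses at zero. The prior need not restrict cycles or impose stability.

## 4 Examples

**Example 4.1** (A confounded cause). Let $1\to2$ be the only edge, and let $q\ge1$ confounders act on both nodes. If $K_1=1$, the pair $(1,2)$ is exposed and the effect is almost everywhere unidentifiable, as in the scalar theory. If $K_1\ge2$, no pair is exposed, even when $K_2=1$. The effect of a functional cause on a scalar outcome is therefore generically identifiable without instruments or proxies, however large $q$ is.

**Example 4.2** (Sharpness). Take $K_1=K_2=\kappa$, no edges and one confounder, so that $\alpha_j=\epsilon_j+\lambda_jh$ for $j=1,2$. If the first entry $\lambda_{11}$ of $\lambda_1$ is nonzero, then

$$
\alpha_1=\Big(\lambda_1h+\sum_{k\ge2}\delta_k\epsilon_{1k}\Big)+\delta_1\epsilon_{11},
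\qquad
\alpha_2=\frac{\lambda_2}{\lambda_{11}}\,\alpha_{11}+\epsilon_2-\frac{\lambda_2}{\lambda_{11}}\,\epsilon_{11}.
$$

This is a model with edge $1\to2$ and confounder $\epsilon_{11}$. Its exogenous variables at node 1 act along $\lambda_1,\delta_2,\dots,\delta_\kappa$. These vectors are orthogonal when $\lambda_1$ is a multiple of $\delta_1$, so the graph is unidentifiable on a set of codimension $\kappa-1$.

If competitors could use arbitrary oblique bases, the construction would work for almost every $\lambda_1$. Assumption 3 therefore cannot simply be omitted.

**Example 4.3** (Two degenerate cases). Let all $m_j=K_j=1$ and $\Phi=I$, with Gaussian mixture sources. With $\alpha_3=\epsilon_3$, the systems

$$
\begin{cases}\alpha_1=\alpha_2+\alpha_3+\epsilon_1\\ \alpha_2=-\alpha_1+\epsilon_2\end{cases}
\qquad\text{and}\qquad
\begin{cases}\alpha_1=-\alpha_2+\epsilon_2\\ \alpha_2=\alpha_1-\alpha_3-\epsilon_1\end{cases}
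$$

have the same solution and different graphs. Both have eigenvalues $0,\pm\mathrm i$, which the stated stability assumption of Roy et al. permits.

Next take the graph $1\to2$ and $C=I$, with

$$
X_1=\epsilon_1+\gamma_1+e_1,\qquad X_2=\epsilon_1+\epsilon_2+\gamma_2+e_2 .
$$

Let $\gamma_1$ be distributed as $\epsilon_2+\gamma_2$, and let $e_1,e_2$ be independent with equal laws. Then $(X_1,X_2)$ is exchangeable, so the graph $2\to1$ produces the same distribution. Some restriction on $C$ is therefore necessary.

## 5 Discussion

Two causal coordinates per function are enough to replace causal sufficiency, disjoint cycles and stability. The conclusion is generic, and Example 4.2 shows that it cannot hold at every parameter. It relies on exogenous coefficients that are independent in a fixed or orthonormal basis, as in FENCE, and on finitely many independent confounders that act linearly.

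We have not addressed computation or finite-sample rates, and the search in Proposition 2.1 is exponential in general. It also remains open how much dependence among the coefficients of one node can be tolerated.

## References

Besserve, M., Shajarisales, N., Schölkopf, B. and Janzing, D. (2018). Group invariance principles for causal generative models. *AISTATS*.

Bochnak, J., Coste, M. and Roy, M.-F. (1998). *Real Algebraic Geometry*. Springer.

Boushehrian, A., Salehkaleybar, S. and Kiyavash, N. (2026). Causal effect identifiability in linear structural causal models with cycles. arXiv:2612.18781.

Dai, H., Albrecht, I., Spirtes, P. and Zhang, K. (2026). Distributional equivalence in linear non-Gaussian latent-variable cyclic causal models: characterization and learning. *ICLR*. arXiv:2603.04780.

Doob, J. L. (1949). Application of the theory of martingales. In *Le Calcul des Probabilités et ses Applications*, 23–27. CNRS.

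Drton, M., Garrote-López, M., Nikov, N., Robeva, E. and Wang, Y. S. (2025). Causal discovery for linear non-Gaussian models with disjoint cycles. arXiv:2507.10767.

Eriksson, J. and Koivunen, V. (2004). Identifiability, separability, and uniqueness of linear ICA models. *IEEE Signal Processing Letters* 11, 601–604.

Hoyer, P. O., Shimizu, S., Kerminen, A. J. and Palviainen, M. (2008). Estimation of causal effects using linear non-Gaussian causal models with hidden variables. *International Journal of Approximate Reasoning* 49, 362–378.

Janzing, D., Hoyer, P. O. and Schölkopf, B. (2010). Telling cause from effect based on high-dimensional observations. *ICML*.

Janzing, D. and Schölkopf, B. (2018). Detecting confounding in multivariate linear models via spectral analysis. *Journal of Causal Inference* 6(1).

Jin, W., Lang, L., Spence, A. B., Rubin, L. H. and Xu, Y. (2025). Bayesian causal discovery with cycles and latent confounders. arXiv:2511.12333.

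Kagan, A. M., Linnik, Yu. V. and Rao, C. R. (1973). *Characterization Problems in Mathematical Statistics*. Wiley.

Lacerda, G., Spirtes, P., Ramsey, J. and Hoyer, P. O. (2008). Discovering cyclic causal models by independent components analysis. *UAI*.

Ni, Y. (2026). Causal discovery beyond conditional independence: identifiability, algorithms, and statistical inference for directed acyclic and cyclic graphs. arXiv:2610.23543.

Roy, S., Wong, R. K. W. and Ni, Y. (2023). Directed cyclic graph for causal discovery from multivariate functional data. *NeurIPS* 36. arXiv:2310.20537.

Salehkaleybar, S., Ghassami, A., Kiyavash, N. and Zhang, K. (2020). Learning linear non-Gaussian causal models in the presence of latent variables. *Journal of Machine Learning Research* 21.

Tramontano, D., Kivva, Y., Salehkaleybar, S., Drton, M. and Kiyavash, N. (2024). Causal effect identification in LiNGAM models with latent confounders. arXiv:2406.02049.

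Yang, T.-L., Lee, K.-Y., Zhang, K. and Suzuki, J. (2024). Functional linear non-Gaussian acyclic model for causal discovery. arXiv:2401.09641.

Zhou, F., He, K., Wang, K., Xu, Y. and Ni, Y. (2023). Functional Bayesian networks for discovering causality from multivariate functional data. *Biometrics* 79. arXiv:2210.12832.

---

# Supplementary Materials

## A Proof of Proposition 2.1

We use two classical theorems (Kagan et al., 1973, Chapter 1). By Cramér's theorem, if a sum of independent real variables is Gaussian, then so is each summand. By Marcinkiewicz's theorem, a characteristic function that equals the exponential of a polynomial near zero is Gaussian. The next lemma is also classical (Kagan et al., 1973, Chapter 10; Eriksson and Koivunen, 2004). We prove the form we need.

**Lemma A.1.** *Let $\sum_sa_s\xi_s+e$ and $\sum_lb_l\eta_l+e'$ be finite sums with the same law. Here $a_s,b_l$ are fixed vectors, $\xi_s,\eta_l$ are real random variables, $e,e'$ are Gaussian vectors, and the random terms on each side are mutually independent. If $a_1\neq0$ and $\xi_1$ is non-Gaussian, then $a_1$ is a multiple of some $b_l$.*

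*Proof.* Suppose not. Collect all terms whose $a_s$ is a multiple of $a_1$ into one term $a_1\xi$, and put $\psi(x)=\log|\mathbb E\exp(\mathrm ix\xi)|^2$. Equality of characteristic functions gives, for $u$ near zero,

$$
\psi(a_1^\top u)=\sum_{i=1}^n\psi_i(c_i^\top u)+Q(u),
$$

where $Q$ is quadratic, the functions are continuous, and $a_1$ is not a multiple of any $c_i$.

For $i\le n$, choose $u_i$ with $c_i^\top u_i=0$ and $a_1^\top u_i=1$. Put $u_{n+1}=u_{n+2}=u_{n+3}=a_1/\|a_1\|^2$. Successive differences with steps $tu_1,\dots,tu_{n+3}$ annihilate the right side. Hence the difference of $\psi$ of order $n+3$ and step $t$ vanishes on a fixed neighborhood of zero for all small $t$.

Dividing by $t^{n+3}$ and letting $t\to0$ shows that the distributional derivative of that order vanishes there. So $\psi$ is a polynomial near zero. By Marcinkiewicz's theorem, the difference of two independent copies of $\xi$ is Gaussian. By Cramér's theorem so is $\xi_1$, a contradiction. ∎

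Let a primed model be equivalent to (2.1), and put $A=\Phi(I-B)^{-1}$ and $A'=\Phi'(I-B')^{-1}$. Write $\varphi_r,\varphi'_r,a'_r$ for the columns of $\Phi,\Phi',A'$. By Lemma A.1, each $a'_r$ is a multiple of a column of $AE$ or of $C$.

**Step 1.** We construct a pair $(\Phi'',B'')$ with the same sampled causal operator as $(\Phi',B')$, such that $\Phi''=\Phi O$ for a block diagonal orthogonal matrix $O$, and every column of $\Phi''(I-B'')^{-1}$ is a multiple of a column of $AE$.

*Case 1: Assumption 4(a).* Each $a'_r$ lies in $D'=D$, so it is not a multiple of a column of $C$. Take $(\Phi'',B'')=(\Phi',B')$.

*Case 2: Assumption 4(b).* Let $J'$ be the set of $r$ for which $a'_r$ is a multiple of a column of $C$. For $r\in J'$, the vector $x=(I-B')^{-1}\delta_r$ is supported on a single node $i$. The $i$th block of $B'x$ vanishes because $B'_{ii}=0$. Comparing $i$th blocks in $\delta_r=x-B'x$ gives $x=\delta_r$. Thus $a'_r=\varphi'_r$, and this vector is orthogonal to $D$.

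For $r\notin J'$ we have $a'_r\in D$. Therefore

$$
[(I-B')^{-1}]_{r_0r}=\varphi_{r_0}'^{\top}a'_r=0\qquad(r_0\in J',\ r\notin J').
$$

It follows that $(I-B')^{-1}$ is the direct sum of the identity on $J'$ and an invertible matrix on the other coordinates. So the rows and columns of $B'$ in $J'$ vanish. Moreover, the vectors $\varphi'_r$ with $r\notin J'$ span the same space as the corresponding $a'_r$. This space lies in $D$, while the remaining $\varphi'_r$ are orthogonal to $D$, so it equals $D\cap D'$.

Exchange the roles of the two models. We obtain a set $J$ such that the $\varphi_r$ with $r\notin J$ span $D\cap D'$, while each $\varphi_r$ with $r\in J$ is a column of $A$ and is orthogonal to $D'$. Hence

$$
\{\varphi'_r:r\notin J'\}\cup\{\varphi_r:r\in J\}
$$

is an orthonormal basis of $D$ whose members are each supported on one node. Let $\Phi''$ have these columns, grouped by node. Obtain $B''$ from $B'$ by deleting the zero rows and columns in $J'$ and inserting zero rows and columns for $J$. This pair has the required properties.

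**Step 2.** The columns of $\Phi''(I-B'')^{-1}$ are linearly independent, so they correspond to a set $S$ of $K$ distinct sources. Let $\sigma$ send each of these sources to the node of its column. With $S$ ordered accordingly,

$$
O(I-B'')^{-1}=W^{-1}E_S\Delta
$$

for an invertible diagonal matrix $\Delta$. Inverting gives

$$
V=\Delta(I-B'')O^\top. \tag{A.1}
$$

Thus $V_{jj}=\Delta_jO_j^\top$ has nonzero orthogonal rows, and $\sigma$ is admissible. Also $B^\sigma=OB''O^\top$, so $\Phi B^\sigma\Phi^\top=\Phi'B'\Phi'^\top$.

**Step 3.** Conversely, let $\sigma$ be admissible. Factor $V_{jj}=\Delta_jO_j^\top$ with $\Delta_j$ diagonal and $O_j$ orthogonal, and define $B''$ by (A.1). Its diagonal blocks vanish and $I-B''$ is invertible.

Let $\xi=(\epsilon^\top,h^\top)^\top$ and $\alpha''=O^\top\alpha$. From $W\alpha=E\xi$ we obtain

$$
(I-B'')\alpha''=\Delta^{-1}\xi_S+\Delta^{-1}E_S^{-1}E_{S^c}\,\xi_{S^c},
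\qquad X=\Phi O\alpha''+C\gamma+e.
$$

This is an equivalent model with exogenous variables $\Delta^{-1}\xi_S$ and confounders $\xi_{S^c}$. It satisfies Assumptions 1–4, and its sampled causal operator is $\Phi B^\sigma\Phi^\top$. ∎

## B Proof of Theorem 2.1

We use two facts about semialgebraic sets (Bochnak et al., 1998). Semialgebraic bijections preserve dimension. If a set projects into a base of dimension $d$ with all fibers of dimension at most $k$, then it has dimension at most $d+k$. Admissibility of a given assignment is a semialgebraic condition.

**Step 1.** Fix any $(B,\Lambda)\in\Theta$ and an assignment $\sigma\ne\nu$. We show that

$$
\mathbb G_\sigma=\{g\in\mathbb G:\ \sigma\text{ is admissible at }(B,\Lambda)^g\}
$$

has codimension at least $\kappa-1$ in $\mathbb G$. We may assume that it is nonempty. Since $[I,\ g^{-1}\Lambda]=g^{-1}[g,\ \Lambda]$, the matrix $V$ at $(B,\Lambda)^g$ is

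$$
V(g)=Z(g)\,g,\qquad Z(g)=\big([g,\ \Lambda]_S\big)^{-1}W. \tag{B.1}
$$

*Case 1: $S$ omits a coordinate $r$.* Let $j=\nu(r)$. Row $r$ of the invertible matrix $[I,\ g^{-1}\Lambda]_S$ is nonzero, so a confounder acts on $j$. Hence $K_j\ge\kappa$.

Let $x\in\mathbb R^{K_j}$ be the column of $g_j$ belonging to $r$, and fix all other columns of $g$. Since $r\notin S$, the matrix $Z$ does not depend on $x$. Admissibility requires $Z_{jj}$ to be invertible and $Z_{jj}g_jg_j^\top Z_{jj}^\top$ to be diagonal.

Now $g_jg_j^\top$ is $xx^\top$ plus a fixed matrix. So $y=Z_{jj}x$ must satisfy

$$
y_ay_b=c_{ab}\qquad(a\ne b)
$$

for fixed numbers $c_{ab}$. A solution with $y_a\neq0$ is determined by $y_a$, so the solution set has dimension at most one. The same holds for the set of possible $x$. Therefore $\mathbb G_\sigma$ has codimension at least $K_j-1$.

*Case 2: $S$ is the set of all coordinates.* Here $V(g)=g^{-1}Wg$, up to the order of the rows. For every $r$ with $\sigma(r)\ne\nu(r)$, draw an arc $\sigma(r)\to\nu(r)$. Each arc is an edge of $\mathcal G$, because row $r$ must be nonzero in block $\sigma(r)$.

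Since $|\sigma^{-1}(j)|=|\nu^{-1}(j)|$, equally many arcs enter and leave each node. The arcs therefore contain a directed cycle. Choose a node $j$ on it with $K_j\ge\kappa$, and fix $g_i$ for all $i\ne j$.

The block $V_{jj}$ has $f\ge1$ rows that come from nodes $i\neq j$. They have the form $z_a=u_ag_j$ for $a=1,\dots,f$, where each $u_a$ is a row of one of the fixed matrices $-g_i^{-1}B_{ij}$. The other $K_j-f$ rows are fixed unit vectors.

Admissibility requires $u_1,\dots,u_f$ to be linearly independent. The map $g_j\mapsto(z_1,\dots,z_f)$ is then a linear surjection from $\mathbb R^{K_j\times K_j}$ onto $\mathbb R^{f\times K_j}$. Given $z_2,\dots,z_f$, the row $z_1$ must be orthogonal to $K_j-1$ independent vectors, so it lies on a line. Again $\mathbb G_\sigma$ has codimension at least $K_j-1$.

**Step 2.** Let $\Theta_0\subseteq\Theta$ be nonempty, semialgebraic and invariant. Let $\mathcal N$ be the set of its points at which some $\sigma\ne\nu$ is admissible. It is defined by $(B,\Lambda)$ alone, and by Proposition 2.1 the effects are identifiable outside it.

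The set $\{(\theta,g)\in\Theta_0\times\mathbb G:\theta^g\in\mathcal N\}$ is mapped bijectively onto $\mathcal N\times\mathbb G$ by $(\theta,g)\mapsto(\theta^g,g)$. Its fiber over each $\theta$ is a finite union of sets $\mathbb G_\sigma$. By Step 1,

$$
\dim\mathcal N+\dim\mathbb G\le\dim\Theta_0+\dim\mathbb G-(\kappa-1).
$$

This proves parts 1 and 2. Example 4.2 proves part 3. ∎

## C Proof of Theorem 2.2

Call an assignment *persistent* if it is admissible on a subset of $\Theta$ of positive measure. There are finitely many assignments, so outside a null set only persistent ones are admissible.

In Steps 1–4, fix a persistent $\sigma$. The entries $v_{sr}$ of $V$ are rational functions of the free entries of $(B,\Lambda)$. The orthogonality relations hold on a set of positive measure, and hence identically. In Steps 1–3, "nonzero" means nonzero as a rational function.

**Step 1. Each $V_{jj}$ has exactly one nonzero entry in every row and column.** Take $g=\mathrm{diag}(t_1,\dots,t_K)$ in (B.1). Then $V(g)$ equals $Vg$ up to a scaling of its rows. For distinct $s,s'\in\sigma^{-1}(j)$, orthogonality gives

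$$
\sum_{r:\,\nu(r)=j}t_r^2\,v_{sr}v_{s'r}=0
$$

for all nonzero $t_r$. So each product $v_{sr}v_{s'r}$ vanishes identically, and hence one of its factors does. The $K_j$ rows of $V_{jj}$ thus have nonempty disjoint supports in $K_j$ columns, which proves the claim.

**Step 2. The support of $V$.** Since $\det E_S$ is nonzero, there is a bijection $\mu$ from the coordinates to $S$ with every $E_{r,\mu(r)}$ nonzero. Let $R$ be the set of coordinates outside $S$. For $r\notin R$ we have $\mu(r)=r$. For $r\in R$, the source $\mu(r)$ is a confounder acting on $\nu(r)$.

Let $F$ be the matrix whose $r$th column is column $\mu(r)$ of $E$. Relabel row $\mu(a)$ of $V$ as row $a$, so that $V=F^{-1}W$.

For distinct coordinates, write $r\Rightarrow r'$ if $r\in R$ and $\mu(r)$ acts on $\nu(r')$. This says precisely that $F_{r'r}$ is nonzero. Write $r\rightsquigarrow a$, and say that $r$ *reaches* $a$, if a chain of such arrows, possibly of length zero, leads from $r$ to $a$. Then

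$$
(F^{-1})_{ar}\ne0\iff r\rightsquigarrow a.
$$

Indeed, near $F=I$ the series $F^{-1}=\sum_n(I-F)^n$ shows that the entry vanishes when there is no chain. When there is a chain, set the diagonal entries of $F$ to one and its free off-diagonal entries to a small negative number. The entry is then positive.

We have $v_{ar}=(F^{-1})_{ar}-\sum_{r'}(F^{-1})_{ar'}B_{r'r}$, and $F$ does not involve $B$. Hence

$$
v_{ar}\ne0\iff r\rightsquigarrow a,\ \text{ or some coordinate of a child of }\nu(r)\text{ reaches }a. \tag{C.1}
$$

**Step 3. Non-scalar nodes keep their own sources.** Let $\pi(a)$ be the unique coordinate of the node $\sigma(\mu(a))$ at which row $a$ is nonzero. By Step 1, $\pi$ is a permutation of the coordinates.

Let $r$ belong to a non-scalar node $j$, and put $a=\pi^{-1}(r)$. The second alternative in (C.1) would make row $a$ nonzero at all $K_j\ge2$ coordinates of $j$. Therefore

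$$
r\rightsquigarrow a,\quad\text{no other coordinate of }j\text{ reaches }a,\quad\text{and no coordinate of a child of }j\text{ reaches }a. \tag{C.2}
$$

If another coordinate $r'$ of $j$ belonged to $R$, we would have $r'\Rightarrow r\rightsquigarrow a$, contradicting (C.2). Since $r$ was arbitrary and $K_j\ge2$, no coordinate of $j$ belongs to $R$. No arrow therefore leaves $r$, and so $a=r$.

Thus $R$ consists of scalar nodes, and $\pi$ fixes all coordinates of non-scalar nodes. Suppose that $k\in R$ and that $\mu(k)$ acts on a non-scalar parent $j$ of $k$. Then $k\Rightarrow r=\pi^{-1}(r)$ for each coordinate $r$ of $j$, again contradicting (C.2). By (E2), we conclude that

$$
\text{the pair }(k,\nu(r))\text{ is exposed whenever }k\Rightarrow r. \tag{C.3}
$$

**Step 4. Sufficiency.** Assume that $\mathrm{fa}(j)\subseteq\mathrm{fa}(i)$ for every exposed pair $(j,i)$. Discard the null set on which some entry of $V$ vanishes without vanishing identically. By (C.1) and (C.3), the set of nodes at which row $a$ of $V$ is nonzero is

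$$
\bigcup_{r\rightsquigarrow a}\mathrm{fa}(\nu(r))=\mathrm{fa}(\nu(a)).
$$

In particular, if $\pi(a)\ne a$, then $\pi(a)\to a$ is an edge between scalar nodes. Each nontrivial cycle of $\pi$ therefore traverses a directed cycle of scalar nodes backwards. Its edges are exposed by (E1), so the inclusions force all families on it to be equal.

The family of $j$ in the graph of $B^\sigma$ is the union of the node supports of the rows assigned to $j$. By the above, it equals $\mathrm{fa}(j)$. Hence $B^\sigma$ has graph $\mathcal G$.

If there is no exposed pair at all, then $F$ is diagonal by (C.3), and $\pi$ is the identity by the preceding argument. So $B^\sigma=B$. Proposition 2.1 now gives both positive statements.

**Step 5. Necessity.** Let $(j,i)$ be exposed.

*Case 1: (E1) holds.* Let $S$ consist of all coordinates. Put $\sigma(k')=k$ for every edge $k\to k'$ of the scalar cycle, and $\sigma=\nu$ elsewhere. The diagonal blocks of $V$ are identities or the nonzero numbers $-B_{k'k}$, so $\sigma$ is admissible.

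Row $j$ of $I-B^\sigma$ is a multiple of row $i$ of $W$. The rows of $W$ are independent, so $B^\sigma\ne B$. The new family of $j$ is $\mathrm{fa}(i)$.

*Case 2: (E2) holds for the confounder $c$.* Replace the source $j$ by $c$. Put $\sigma(c)=j$, and $\sigma=\nu$ elsewhere. The block rows of $V$ are

$$
V_{j\cdot}=\frac{W_{j\cdot}}{\Lambda_{jc}},\qquad
V_{\ell\cdot}=W_{\ell\cdot}-\frac{\Lambda_{\ell c}W_{j\cdot}}{\Lambda_{jc}}\quad(\ell\ne j).
$$

Thus $V_{jj}\neq0$, and $V_{\ell\ell}=I+\Lambda_{\ell c}B_{j\ell}/\Lambda_{jc}$ for $\ell\neq j$. By (E2), this block is the identity when $\ell$ is non-scalar. When $\ell$ is scalar, it is nonzero almost everywhere. So $\sigma$ is admissible almost everywhere.

Since $\Lambda_{ic}\ne0$, the row space of $V_{i\cdot}$ differs from that of $W_{i\cdot}$, and $B^\sigma\ne B$. The new family of $i$ is almost everywhere $\mathrm{fa}(i)\cup\mathrm{fa}(j)$.

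In both cases the effects change, and the graph changes if $\mathrm{fa}(j)\not\subseteq\mathrm{fa}(i)$. Proposition 2.1 supplies the equivalent model. ∎

## D Proofs of the Corollaries

*Proof of Corollary 2.1.* Let $L=\Phi B\Phi^\top$, which is shared by any equivalent primed model. Then

$$
(I-L)X=\Phi\epsilon+\Phi\Lambda h+(I-L)(C\gamma+e),
$$

and similarly with primes. Let $c$ act on at least two nodes. By Lemma A.1, $\Phi\Lambda_{\cdot c}$ is a multiple of a column of $\Phi'$, $\Phi'\Lambda'$ or $(I-L)C'$.

Each column of $\Phi'$ is supported on one node. Under Assumption 4(a), $L$ maps into $D$, so no nonzero column of $(I-L)C'$ lies in $D$. Under Assumption 4(b), $(I-L)C'=C'$, whose columns are each supported on one node. Only $\Phi'\Lambda'$ remains. Exchanging the models gives the reverse inclusion. ∎

*Proof of Corollary 2.2.* We adapt the reciprocal cycle product argument of Lacerda et al. (2008). For an admissible $\sigma\ne\nu$, let $w(\sigma)$ be the product of the norms of all rows of all the blocks $V_{jj}$. We first show that $w(\sigma)<1$.

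Put $M=\{r:\sigma(r)\ne\nu(r)\}$. The arcs in Case 2 of Section B enter and leave each node equally often, so every arc lies on a directed cycle. Thus, for $r\in M$, the node $\sigma(r)$ is the predecessor of $\nu(r)$ on its unique cycle.

Let $B^\circ$ retain only the blocks of $B$ that lie on cycles. By block triangularity, it has the same eigenvalues as $B$. For $r\in M$, row $r$ of $B^\circ$ is supported on the node $\sigma(r)$. By admissibility, it is orthogonal to the unit vectors of that node's coordinates outside $M$, so it is supported on $M$.

The eigenvalues of $B^\circ_{MM}$ are therefore eigenvalues of $B$. Its rows are pairwise orthogonal, which gives

$$
w(\sigma)=|\det B^\circ_{MM}|<1.
$$

Now take an equivalent model with node-disjoint cycles and spectral radius less than one. The matrix $B''$ of Section A inherits both properties. Suppose that the resulting assignment $\sigma$ differs from $\nu$. By (A.1), $w(\sigma)=|\det\Delta|$.

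Since $I-B''=\Delta^{-1}VO$, returning each row to its original node is a nontrivial admissible assignment for $B''$, with weight $1/|\det\Delta|$. Both weights would be less than one, which is impossible. Hence $\sigma=\nu$. ∎

*Proof of Corollary 3.1.* There are countably many structures. By Theorem 2.2, there is a Borel set of prior probability one on which different graphs give different laws of $X$. On this set, the laws belonging to the finitely many graphs form disjoint analytic sets.

Lusin's separation theorem places disjoint analytic sets in disjoint Borel sets. So the graph is almost surely a Borel function of the law of $X$. That law is almost surely the weak limit of the empirical distributions, and hence the graph is almost surely a measurable function of the data sequence. By martingale convergence, the posterior probability of each graph converges almost surely to the indicator that it is the true graph. Fubini's theorem gives the statement for prior-almost every true model. ∎
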